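# Transferring Sample Importance: A Square-Root Law in Everywhere Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In everywhere learning each sample contributes a constraint, and its importance is the increase in optimal value caused by adding it to the training set. Learned dual variables have been proposed as predictors of this increase. Since the increase also depends on the other training samples, we ask how much of it can be assigned to the sample itself. We determine the worst-case answer, up to logarithmic factors, for convex problems with $p$ parameters and $N$ samples. On every such problem, a score learned from an independent dataset selects a fraction $\tilde O(p/N)$ of the distribution and captures a share $\tilde\Omega(1/\sqrt p)$ of the total importance. We construct linear programs on which neither quantity can be improved. On these programs, even a score fitted to the training set needs $\Omega(p)$ bits to capture a constant share at a small selection rate. It follows that $N\approx p^{3/2}$ is the sample size from which scoring is guaranteed to outperform random selection. The optimal statistical multiplier has no such guarantee: it can be unique and bounded, yet vanish on the samples that carry almost all of the importance.

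## 1 Introduction

Everywhere learning trains a model under constraints that must hold at almost every data point (Boero et al., 2026a). Its multipliers are functions of the sample and, as in other heavily constrained problems (Narasimhan et al., 2020), can be represented by a second model. Boero et al. (2026b) prove that a multiplier learned in this way approximately describes the sensitivity of the population problem. They also read it as a forecast of what an unseen sample would cost if it joined the training set, and find experimentally that highly scored samples cost more than random ones.

This reading presumes that importance belongs, at least in part, to the sample. Yet the same constraint can be decisive for one training set and redundant for another. Scenario optimization shows that a convex program has few decisive constraints (Calafiore & Campi, 2005), but does not say whether they are found in the same region when the data are redrawn. Distributional data values (Ghorbani et al., 2020) and datamodels (Ilyas et al., 2022) average importance over training sets, and the analysis of Saunshi et al. (2023) explains when such averages are informative in terms of noise stability. We ask what can be guaranteed from the structure of the constrained problem alone.

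- **(C1)** We show that every convex problem admits a learnable score that selects a fraction $\tilde O(p/N)$ of the samples and captures a share $\tilde\Omega(1/\sqrt p)$ of their importance for an independent training set.

The data distribution is arbitrary. The hidden factors are logarithmic in $N$, in the inverse Slater margin and in the inverse mean importance. One might hope to capture most of the importance by selecting more samples or by using a richer score.

- **(C2)** We prove a matching upper bound at every selection rate, and extend the bound on the share to scores of limited size fitted to the training set.

The two bounds place the onset of guaranteed predictability at $N\approx p^{3/2}$. This is well beyond the $N\approx p$ samples that make the primal solution feasible on most of the distribution. The score in (C1) is built from the iterates of a cutting-plane method, and it cannot be replaced by the population multiplier.

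- **(C3)** We show that the optimal statistical multiplier can rank the important samples last, and that without convexity no score need outperform chance.

## 2 Everywhere Learning

Let $\mathcal D$ be a distribution on a Borel space $\mathcal Z$ and let $\Theta\subseteq\mathbb R^p$ be a parameter set. For an objective $R$ and a constraint loss $\ell$, measurable in $z$, the everywhere learning problem is

$$\min_{\theta\in\Theta}\ R(\theta)\quad\text{s. to}\quad \ell(\theta,z)\le0\quad \mathcal D\text{-a.e.}\tag{P}$$

The objective may be a population risk or an empirical risk on a separate, fixed dataset. An optimal statistical multiplier $\lambda^\star$ maximizes $\min_\theta\{R(\theta)+\mathbb E_z[\lambda(z)\ell(\theta,z)]\}$ over $\lambda\in L_1^+(\mathcal D)$. Throughout, $\mathbb E_z$ denotes expectation over $z\sim\mathcal D$, logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences.

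### 2.1 Importance of an unseen sample

For a finite list $S$ of samples, define the empirical value and the *importance* of a further sample $z$ by

$$P(S):=\min\{R(\theta):\theta\in\Theta,\ \ell(\theta,z')\le0\ \ \forall z'\in S\},\qquad I(z,S):=P(S+z)-P(S).\tag{1}$$

Importance is the quantity that the pointwise multiplier controls. Let $\theta_S$ attain $P(S)$, and let $\hat\lambda_z$ be the multiplier of $z$ in the empirical dual on $S+z$. Under strong duality, evaluating the empirical Lagrangian at $\theta_S$ gives $0\le I(z,S)\le\hat\lambda_z\,\ell(\theta_S,z)/(|S|+1)$.

For $S\sim\mathcal D^N$, let

$$\iota(z):=\mathbb E_S[I(z,S)],\qquad \bar\iota:=\mathbb E_z[\iota(z)].$$

Thus $\bar\iota$ is the increment of the learning curve $N\mapsto\mathbb E[P(S)]$. We assume $\bar\iota>0$, since otherwise there is nothing to predict.

A *score* is a measurable function $h:\mathcal Z\to[0,1]$, read as the probability of selecting a sample. A thresholded multiplier is one example. The largest share of importance that a score can capture at selection rate $\kappa\in(0,1]$ is the *gain*

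$$G(\kappa):=\sup\left\{\frac{\mathbb E_z[h(z)\iota(z)]}{\bar\iota}\ :\ \mathbb E_z[h(z)]\le\kappa\right\}.\tag{2}$$

The gain also bounds scores learned from data independent of $S$, since we may average over those data. Random selection gives $G(\kappa)\ge\kappa$. The ratio $G(\kappa)/\kappa$ compares the importance of a selected sample with that of a random one. It is the one-sample version of the comparison in Figure 2 of Boero et al. (2026b).

## 3 Transferable Importance

We consider problems that are convex in the parameters, such as linear predictors or last layers trained with convex losses.

**Assumption 1 (Convexity and boundedness).** *The set $\Theta$ is compact and convex with nonempty interior. The functions $R:\Theta\to[0,B_0]$ and $\ell(\cdot,z):\Theta\to[-B,B]$ are continuous and convex.*

**Assumption 2 (Slater condition).** *There are $\bar\theta\in\Theta$ and $s>0$ such that $\ell(\bar\theta,z)\le-s$ for all $z$.*

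We do not require strong convexity, uniform convergence or the existence of $\lambda^\star$. The constants of the problem enter only through $\gamma:=s/(s+B)$ and an integer

$$L\ \ge\ \log\frac{NB_0}{\gamma\,\bar\iota}.\tag{3}$$

We can take $L=O(\log N)$ whenever $\gamma$ and $\bar\iota/B_0$ are at least inverse polynomial in $N$.

### 3.1 A score learned from cutting planes

We apply the center-of-gravity method (Levin, 1965; Newman, 1965) to a list $S=(z_1,z_2,\dots)$ for $T:=5pL$ steps, always cutting with the first violated constraint. Set $K_1=\Theta$. At step $t$, let $\theta_t$ be the centroid of $K_t$.

- If $\theta_t$ violates a constraint in $S$, let $n_t$ be the first violated index and set $K_{t+1}=K_t\cap\{\ell(\cdot,z_{n_t})\le0\}$.
- Otherwise, let $n_t=|S|+1$ and set $K_{t+1}=K_t\cap\{R<R(\theta_t)\}$.

The method stops early if $K_{t+1}$ has zero volume. Its output $\hat P(S)$ is the smallest objective value among the iterates that are feasible for $S$. The following guarantee is classical.

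**Lemma 1 (Cutting-plane accuracy).** *Let Assumptions 1 and 2 hold and suppose $\epsilon:=e^{-L}\le\gamma$. Then, for every finite list $S$, some iterate is feasible and $P(S)\le\hat P(S)\le P(S)+\epsilon B_0$.*

*Proof.* See Appendix A.1. ∎

For $|S|=N$, we define the learned score

$$h_S(z):=\frac1{N+1}\max\{n_t:\ \ell(\theta_t,z)>0\},\qquad\max\emptyset:=0.\tag{4}$$

A sample scores highly if it rules out an iterate that survived a long stretch of the dataset. The score has $O(p^2L)$ parameters and is evaluated on an unseen sample with $T$ loss evaluations. Our main result is that it transfers to a new training set.

**Theorem 1 (Importance transfers).** *Let Assumptions 1 and 2 hold and let $L$ satisfy (3). Let $S,S'\sim\mathcal D^N$ and $z\sim\mathcal D$ be independent. If $N\ge CpL^2$, then*

$$\mathbb E[h_{S'}(z)]\le\frac{5pL}{N},\qquad \mathbb E[h_{S'}(z)\,I(z,S)]\ \ge\ \frac{c}{L\sqrt p}\,\bar\iota.\tag{5}$$

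*Moreover, for every $N$ and every $\kappa\in(0,1]$,*

$$G(\kappa)\ \ge\ \max\left\{\kappa,\ \frac{c}{L\sqrt p}\min\Big\{1,\frac{\kappa N}{pL}\Big\}\right\}.\tag{6}$$

*Proof.* See Appendix A.3. ∎

By Theorem 1, a selected sample is on average at least $cN/(p^{3/2}L^2)$ times as important as a random one. The proof also shows that the optimal value can fluctuate only if some samples are important on average.

**Corollary 1 (Fluctuations require important samples).** *Under the conditions for (5),*

$$\mathbb E\,|P(S)-P(S')|\ \le\ CpL\,\|\iota\|_{L_\infty(\mathcal D)}.$$

*Proof.* See Appendix A.3. ∎

For monotone Boolean functions of $N$ unbiased bits, the theorem of Kahn et al. (1988) gives an inequality of this form with the factor $N/\log N$. In Corollary 1, the number of parameters takes the place of the number of samples.

The proof adapts two inequalities on decision trees, due to O'Donnell et al. (2005) and to O'Donnell & Servedio (2007). A Poisson version of the first was proved by Last et al. (2023). O'Donnell et al. (2005) combined the two to show that balanced, monotone, transitive functions of $n$ bits need $\Omega(n^{2/3})$ queries, and Benjamini et al. (2005) gave a nearly matching Boolean function. Our exponent $3/2$ has the same origin. The additional observation is that a search for the first violated constraint costs at most one unit of sampling intensity in expectation, however many samples it reads. A cutting-plane method is therefore a decision tree of cost $\tilde O(p)$. Whether convex programs in $p$ dimensions attain the resulting bound does not follow from the Boolean examples, and we settle it next.

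### 3.2 Limits of every score

**Theorem 2 (Sharpness).** *For every $p\ge C$ and every $N\ge p$ with $N\ge Cp\log^2N$, there is a linear program with $p$ variables that satisfies Assumptions 1 and 2, satisfies (3) with $L=\lceil8\log N\rceil$, and has the following properties for all $\kappa\in(0,1]$.*

*(a) Its gain obeys*

$$G(\kappa)\ \le\ C\left[\kappa+\frac{\log p}{\sqrt p}\min\Big\{1,\frac{\kappa N}{p}\Big\}\right].\tag{7}$$

*(b) For every fixed family $\Lambda$ of at most $2^q$ scores, each with selection rate at most $\kappa$,*

$$\mathbb E_S\Big[\max_{h\in\Lambda}\mathbb E_z[h(z)I(z,S)]\Big]\ \le\ C\left[\kappa+\frac{\log p}{\sqrt p}+\frac qp\right]\bar\iota.\tag{8}$$

*Proof.* See Appendix A.4. ∎

In this range of $p$ and $N$, Theorems 1 and 2 determine the whole worst-case gain curve over problems with $L=O(\log N)$. Up to a factor $O(\log^2N)$ on either side, it equals

$$\kappa+\min\Big\{\frac1{\sqrt p},\ \frac{\kappa N}{p^{3/2}}\Big\}.$$

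For $N\le p^{3/2}$, there are problems on which no score improves on random selection by more than $O(\log p)$. For $N\gg p^{3/2}L^2$, a large improvement is always possible. The share captured, however, can remain near $1/\sqrt p$ until the selection rate is so large that random selection does as well.

Part (b) allows the score to be fitted to the very training set that the new sample will join. It applies to any dual network whose weights and selection threshold occupy $q$ bits, regardless of how it is trained. Capturing a constant share at a small selection rate then requires $q=\Omega(p)$. By comparison, the primal solution itself gives the score $\mathbf 1\{\ell(\theta_S,z)>0\}$, which captures all of the importance. When solutions are unique, its mean selection rate is at most $p/(N+1)$ (Calafiore & Campi, 2005).

These are worst-case statements, and particular problems can be far more predictable. We have not determined the exact logarithmic factors.

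## 4 Examples

**The statistical multiplier can miss the important samples.** It is natural to ask whether $\lambda^\star$ could serve as the score in Theorem 1. It cannot, even when it is known exactly.

**Proposition 1 (Failure of the statistical multiplier).** *For every $N\ge4$ there is a linear program with two variables, satisfying Assumptions 1 and 2 with $L=O(\log N)$, whose optimal multiplier is unique and bounded by $2$. The set $\{\lambda^\star=0\}$ has probability $1/N$ and carries a share at least $1-C/N$ of $\bar\iota$.*

*Proof.* See Appendix B.1. ∎

This is consistent with Theorem 2 of Boero et al. (2026b), which concerns perturbations of the population problem. In the example, one constraint that shapes the population solution is too rare to be sampled, and a constraint that is slack in the population takes its place.

**Convexity is needed.** Theorem 1 does not extend to general nonconvex models, even in two dimensions.

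**Proposition 2 (Failure without convexity).** *Let $\Theta$ be the unit disc, $R(\theta)=1-\|\theta\|^2$, $\ell(\theta,z)=\langle\theta,z\rangle-1/2$, and let $\mathcal D$ be uniform on the unit circle. For all large $N$, we have $\bar\iota\ge cN^{-6}$ and $G(\kappa)=\kappa$ for every $\kappa$.*

*Proof.* See Appendix B.2. ∎

**Some dependence on the mean importance is needed.** Take $\Theta=[0,1]^p$ with $p\ge2$, $R(\theta)=\frac1p\sum_j\theta_j$ and $\ell(\theta,j)=1/2-\theta_j$, with $j$ uniform on $\{1,\dots,p\}$. Then $\iota$ is the constant $\frac1{2p}(1-1/p)^N$, so $G(\kappa)=\kappa$ for every $N$. Hence $L$ cannot be replaced by $O(\log N)$ when importance is exponentially small.

## Appendix

- Theoretical Results (Appendix A): the cutting-plane guarantee, the comparison with Poisson samples, and the proofs of both theorems.
- Example Details (Appendix B): the proofs of Propositions 1 and 2.

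## A Theoretical Results

### A.1 Proof of Lemma 1

The set $K_{t+1}$ is convex and does not contain $\theta_t$, so it lies in a closed halfspace whose boundary passes through $\theta_t$. Such a halfspace contains at most a fraction $1-1/e$ of the volume of $K_t$ (Grünbaum, 1960). The final set therefore has relative volume at most $(1-1/e)^{5pL}<e^{-2pL}\le(\epsilon\gamma)^p$.

Every point of $(1-\gamma)\bar\theta+\gamma\Theta$ satisfies all constraints, since $-(1-\gamma)s+\gamma B=0$. Hence every point of

$$U=(1-\epsilon)\theta_S+\epsilon\big((1-\gamma)\bar\theta+\gamma\Theta\big)$$

is feasible for $S$ and has objective at most $P(S)+\epsilon B_0$. The relative volume of $U$ is $(\epsilon\gamma)^p$, so some $u\in U$ is removed at some step $t$. Constraint cuts do not remove feasible points. Thus $\theta_t$ is feasible and $R(\theta_t)\le R(u)\le P(S)+\epsilon B_0$. The inequality $\hat P\ge P$ is immediate. ∎

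### A.2 Comparison with Poisson samples

In this subsection we assume only Assumptions 1 and 2, $\epsilon=e^{-L}\le\gamma$, and $N\ge40pL^2$.

Under $\tilde{\mathbb P}$, let $\eta$ be a Poisson process on $\mathcal Z\times[0,1]$ with intensity $\mu=N\,\mathcal D\otimes\mathrm{Leb}$. We call the second coordinate *time* and read $\eta$ as a list in time order. Under $\mathbb P=\tilde{\mathbb P}(\,\cdot\mid|\eta|=N)$, this list has law $\mathcal D^N$ and is independent of the ordered times.

A *query* to a measurable set $V\subseteq\mathcal Z$ returns the earliest point of $\eta$ in $V\times[0,1]$, if there is one. It *scans* the region $V\times[0,u]$, where $u$ is the time of that point, or $u=1$ if there is none. An *exploration* makes $J$ queries, each chosen measurably from the previous answers. Let $A_t$ be the union of the first $t$ scanned regions, and let $\mathcal F_t$ be generated by the first $t$ answers. The points of $\eta$ in $A_t$ are exactly those returned so far.

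The method of Section 3.1 is an exploration with the $T$ queries $\{z:\ell(\theta_t,z)>0\}$, padded with empty queries if it stops early. In particular, $\hat P(\eta)$ is $\mathcal F_T$-measurable.

We use two standard facts.

- *Markov property for stopping sets* (Last et al., 2023, Theorem A.6). Given $\mathcal F_t$, the restriction of $\eta$ to $A_t^c$ is Poisson with intensity $\mu|_{A_t^c}$.
- *Mecke formula* (Last & Penrose, 2017, Theorem 4.1). For measurable $f\ge0$, we have $\tilde{\mathbb E}\sum_{x\in\eta}f(x,\eta)=\int\tilde{\mathbb E}f(x,\eta+x)\,\mu(dx)$.

**Lemma 2 (Explorations).** *Consider an exploration with $J\in\{T,2T\}$ queries, and let $M=\eta(A_J)-\mu(A_J)$. Then*

$$\tilde{\mathbb E}\,e^{aM}\le e^{Ja^2}\qquad\text{for }|a|\le1/2.\tag{9}$$

*Moreover, every $\mathcal F_J$-measurable $X$ with values in $[0,b]$ satisfies*

$$\mathbb EX\le2\,\tilde{\mathbb E}X,\qquad\tilde{\mathbb E}X\le e^2\,\mathbb EX+2\epsilon b.\tag{10}$$

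*Proof.* Condition on $\mathcal F_{t-1}$ and let $V$ be the next query. Let $u_0$ be the earliest time of an already returned point in $V\times[0,1]$, or $1$ if there is none. The query sweeps $(V\times[0,u_0])\setminus A_{t-1}$ in time order until it meets a point. If this region has mass $r$, the newly scanned mass is $\min\{\xi,r\}$ and the number of new points is $\mathbf 1\{\xi\le r\}$, where $\xi$ is standard exponential. Since

$$\int_0^r(1+a)e^{-(1+a)v}\,dv+e^{-(1+a)r}=1,$$

induction gives $\tilde{\mathbb E}\big[(1+a)^{\eta(A_J)}e^{-a\mu(A_J)}\big]=1$. Now (9) follows from $\eta(A_J)\le J$ and $\log(1+a)\ge a-a^2$.

Taking $a=\pm\sqrt{L/J}$ and using $2\sqrt{JL}\le\sqrt N$, Markov's inequality gives

$$\tilde{\mathbb P}(|M|>\sqrt N)\le2\epsilon.\tag{11}$$

Write $\pi_r(j)=e^{-r}r^j/j!$ and set $j=N-\eta(A_J)\in[N/2,N]$. The unscanned mass is $j+M$, so the Markov property gives

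$$\mathbb EX=\tilde{\mathbb E}\left[X\,\frac{\pi_{j+M}(j)}{\pi_N(N)}\right].$$

For every $r$ we have $\pi_r(j)\le\pi_j(j)$. Also, $\pi_j(j)$ decreases in $j$ and lies between $1/(e\sqrt j)$ and $1/\sqrt{2\pi j}$. The ratio above is therefore at most $e/\sqrt\pi<2$. When $|M|\le\sqrt N$, we have $|M|\le j/2$, and the ratio is at least

$$\frac{\pi_{j+M}(j)}{\pi_j(j)}=e^{j\log(1+M/j)-M}\ge e^{-M^2/j}\ge e^{-2}.$$

Together with (11), this proves (10). ∎

For the cutting-plane exploration, define

$$\tilde\iota(z)=\tilde{\mathbb E}\,I(z,\eta),\qquad\tilde h(z)=\tilde{\mathbb E}\,\mathrm{Leb}\{u:(z,u)\in A_T\},\qquad\bar h(z)=\mathbb E\,h_S(z).$$

**Lemma 3 (Fixed and Poisson sample sizes).** *For every $z$,*

$$\iota(z)\le2\tilde\iota(z)+3\epsilon B_0,\qquad\tilde\iota(z)\le e^2\iota(z)+11\epsilon B_0,\qquad\tilde h(z)\le e^2\bar h(z)+2\epsilon.$$

*Proof.* Run the cutting-plane method on $\eta$, and then on $\eta$ with $z$ placed first. This takes at most $2T$ queries and determines $X=[\hat P(z+\eta)-\hat P(\eta)]_+\in[0,B_0]$. Lemma 1 gives $|X-I(z,\eta)|\le\epsilon B_0$. The first two claims follow from (10) and $e^2+3<11$.

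For the third, let $n=\max\{n_t:\ell(\theta_t,z)>0\}$. Under $\mathbb P$, the length $\mathrm{Leb}\{u:(z,u)\in A_T\}$ is the time of the $n$-th point, interpreted as $0$ for $n=0$ and as $1$ for $n=N+1$. Its mean given the list is $n/(N+1)=h_S(z)$. Apply (10) to this length. ∎

### A.3 Proof of Theorem 1 and Corollary 1

By (3), we have $\epsilon\le\gamma$ and $\epsilon B_0\le\bar\iota/N$. We first assume $N\ge CpL^2$ with $C$ large. Let $\eta'$ be an independent copy of $\eta$ and set

$$\sigma:=\tilde{\mathbb E}[P(\eta)-P(\eta')]_+.$$

We show that the selected samples carry importance of order at least $\sigma/N$, whereas all samples together carry at most about $L\sqrt p\,\sigma/N$.

**Selection rate.** Insert $z$ into $S$ at a uniformly random position $i\in\{1,\dots,N+1\}$. The run is unchanged until the first step with $\ell(\theta_t,z)>0$ and $i\le n_t$, at which the inserted entry is used as a cut. Hence $h_S(z)$ is the probability that this entry is used. For $z\sim\mathcal D$, the enlarged list is i.i.d. and independent of $i$, and at most $T$ of its entries are used. Therefore

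$$\mathbb E_z\bar h\le\frac{T}{N+1}.\tag{12}$$

**Importance of the selected samples.** Following the hybrid argument of O'Donnell et al. (2005), explore $\eta$ and define

$$\zeta_t=\eta'|_{A_t}+\eta|_{A_t^c},\qquad\zeta_0=\eta.$$

By the Markov property, $\zeta_t$ is Poisson with intensity $\mu$ and independent of $\mathcal F_t$. Every point of $\zeta_{t-1}$ belongs to $\zeta_t$, except the new point $(z,u)$ returned at step $t$, if there is one. Since $P$ is monotone, $P(\zeta_{t-1})-P(\zeta_t)$ is at most $I(z,\zeta_t)$ when there is a new point, and at most $0$ otherwise.

The new point is $\mathcal F_t$-measurable, so the conditional mean of $I(z,\zeta_t)$ is $\tilde\iota(z)$. Summing over $t$ gives

$$\tilde{\mathbb E}[P(\eta)-P(\zeta_T)]_+\le\tilde{\mathbb E}\sum_{(z,u)\in\eta\cap A_T}\tilde\iota(z)=N\,\mathbb E_z[\tilde h\tilde\iota].$$

The equality is the Mecke formula, because an added point is returned exactly when it lies in the region scanned without it.

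Next, $\hat P(\eta)$ is $\mathcal F_T$-measurable, so $(\hat P(\eta),\zeta_T)$ has the same law as $(\hat P(\eta),\eta')$. Using $P\le\hat P\le P+\epsilon B_0$, we obtain

$$\sigma\le\tilde{\mathbb E}[\hat P(\eta)-P(\zeta_T)]_+\le N\,\mathbb E_z[\tilde h\tilde\iota]+\epsilon B_0.\tag{13}$$

**Total importance.** This step follows O'Donnell & Servedio (2007). The Mecke formula gives

$$N\,\mathbb E_z\tilde\iota=\tilde{\mathbb E}\big[P(\eta)(|\eta|-N)\big].$$

Write $|\eta|-N=M+M'$, where $M=\eta(A_T)-\mu(A_T)$. Given $\mathcal F_T$, the term $M'$ has mean zero and variance at most $N$. Hence $\tilde{\mathbb E}M=0$ and

$$\tilde{\mathbb E}[PM']=\tilde{\mathbb E}[(P-\hat P)M']\le\epsilon B_0\sqrt N.$$

Set $y=2\sqrt{TL}=2L\sqrt{5p}\le\sqrt N$ and $a=\sqrt{L/T}$. From (9) and $[v]_+\le e^{av}/(ea)$,

$$\tilde{\mathbb E}[|M|-y]_+\le\frac{2\epsilon}{ea}\le\epsilon\sqrt N.$$

Jensen's inequality gives $\tilde{\mathbb E}|P-\tilde{\mathbb E}P|\le2\sigma$. Consequently,

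$$\tilde{\mathbb E}[PM]=\tilde{\mathbb E}\big[(P-\tilde{\mathbb E}P)M\big]\le2y\sigma+\epsilon B_0\sqrt N.$$

Adding the two bounds, applying (13), and using $4\sqrt N\le N$ yields

$$\mathbb E_z\tilde\iota\le2y\,\mathbb E_z[\tilde h\tilde\iota]+\epsilon B_0.\tag{14}$$

**Return to $N$ samples.** Lemma 3, together with $\tilde\iota\le B_0$ and $\bar h\le1$, gives

$$\tilde h\tilde\iota\le e^4\bar h\iota+84\epsilon B_0.\tag{15}$$

Combining the first claim of Lemma 3 with (14) and (15),

$$\bar\iota\le4e^4y\,\mathbb E_z[\bar h\iota]+(336y+5)\epsilon B_0.$$

The last term is at most $341\bar\iota/\sqrt N\le\bar\iota/2$. Thus $\mathbb E_z[\bar h\iota]\ge\bar\iota/(8e^4y)$. By independence, $\mathbb E[h_{S'}(z)I(z,S)]=\mathbb E_z[\bar h\iota]$, which together with (12) proves (5).

**Gain.** The constant score gives $G(\kappa)\ge\kappa$. For $N\ge CpL^2$, the score $\min\{1,\kappa N/T\}\,\bar h$ gives the second term of (6). For $N<CpL^2$, that term is at most $cC\kappa$, which is at most $\kappa$ after decreasing $c$. This proves Theorem 1.

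**Fluctuations.** Applying Lemma 1, and the first bound of (10) to each of the two samples, gives

$$\mathbb E[P(S)-P(S')]_+\le4\sigma+5\epsilon B_0.$$

By (12), (13) and (15), we have $\sigma\le e^4T\|\iota\|_\infty+85\bar\iota$. Since $\epsilon B_0\le\bar\iota\le\|\iota\|_\infty$, Corollary 1 follows. ∎

### A.4 Proof of Theorem 2

In the construction, a few samples select a random address, and the value is then decided by a majority among the samples that match this address. The majority carries most of the importance, but its participants change with the training set. The address is selected through a tribes function (Ben-Or & Linial, 1985), so that no sample involved in the selection has large importance. All addresses share the same variables, which keeps the dimension small.

**Distribution.** Let $w$ be the largest integer with $w2^w\le p/4$, and let $m=2^w$. Let $k$ be the largest even integer not exceeding $p/8$, and let $n=\lfloor N/(4k)\rfloor$. Then $mw\ge p/16$, $w\le\log_2p$ and $n\ge\max\{4,N/(8k)\}$. Write $[n]=\{1,\dots,n\}$.

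There are four kinds of samples. We specify each sample $z$ by its intensity $N\mathcal D(\{z\})$.

| Kind | Index | Intensity of each sample |
|---|---|---|
| Gate | $(i,l)\in[m]\times[w]$ | $\log2$ |
| Key | $(i,a)\in[m]\times[n]^k$ | $n^{-k}$ |
| Vote | $(j,b)\in[k]\times[n]$ | $\log2$ |
| Blank | a single sample | the remainder |

The first three kinds have total intensity at most $mw+m+kn\le N/2$.

Given $S$, group $i$ is *open* if all $w$ of its gates occur in $S$. A key $(i,a)\in S$ is *live* if group $i$ is open, and $a$ is its *address*. Let $X_a$ be the number of $j\in[k]$ for which the vote $(j,a_j)$ occurs in $S$. We call $S$ *consistent* if it has no live key, or if all its live keys have the same address $a$ and $X_a\le k/2$.

**Affine constraints.** Let $Q$ be the regular polygon with vertices $v_1,\dots,v_n$ on the unit circle, and define

$$d_b(x)=\frac{1-\langle x,v_b\rangle}{1-\cos(2\pi/n)}.$$

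On $Q$ we have $0\le d_b\le n^2$. Also $d_b(v_b)=0$, while $d_b\ge1$ at the origin and at every other vertex. Checking vertices shows that $d_b+d_{b'}\ge1$ on $Q$ whenever $b\ne b'$.

Let $\Omega$ be the polytope of points $\omega=(u,x,y)\in[0,1]^{m\times w}\times Q^k\times[0,1]^k$ with $\sum_jy_j\le k/2$. With $W=kn^2$, assign to each sample the affine function

$$g_z(\omega)=\begin{cases}1-u_{il}&\text{for the gate }(i,l),\\ \sum_jd_{a_j}(x_j)-W\sum_l(1-u_{il})&\text{for the key }(i,a),\\ 1-y_j-d_b(x_j)&\text{for the vote }(j,b),\\ 0&\text{for the blank.}\end{cases}$$

Suppose $S$ is consistent. Let $u$ indicate the gates that occur. If there is no live key, take $x=0$ and $y=0$. Otherwise take $x_j=v_{a_j}$ and let $y_j$ indicate whether the vote $(j,a_j)$ occurs. In both cases $\omega\in\Omega$ and $g_z(\omega)\le0$ for all $z\in S$.

Conversely, let $\beta=1/(5wW)$ and suppose that some $\omega\in\Omega$ has $g_z(\omega)\le\beta$ for all $z\in S$. Every live key then satisfies

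$$\sum_jd_{a_j}(x_j)\le\beta(1+wW)\le2/5.$$

Two live keys with different addresses would give $1\le4/5$, so there is at most one live address $a$. Summing the constraints of the votes that match it gives $k/2\ge X_a-k\beta-2/5>X_a-1$. Thus $S$ is consistent.

**The linear program.** Define

$$\Theta=\{(\tau,\tau\omega,\rho):\ \tau,\rho\in[0,1],\ \omega\in\Omega\},\qquad R=1-\tau+\rho,\qquad\ell=\tau g_z(\omega)-\beta\rho.$$

The set $\Theta$ is a full-dimensional polytope, and $R$ and $\ell$ are affine in its coordinates. Its dimension is $mw+3k+2\le p$, and we add unused coordinates in $[0,1]$ to reach $p$. Assumptions 1 and 2 hold with $B_0=2$, $B=wW+1$, $\bar\theta=(0,0,1)$ and $s=\beta$. Since $wW\le N^2$, we have $\gamma\ge N^{-5}$.

If $S$ is consistent, taking $\tau=1$ and $\rho=0$ gives $P(S)=0$. Otherwise $\max_{z\in S}g_z>\beta$ throughout $\Omega$, so feasibility forces $\rho\ge\tau$ and $R\ge1$, with equality at $\tau=\rho=0$. Hence

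$$P(S)=\mathbf 1\{S\text{ is not consistent}\}.$$

**Total importance.** Under the Poisson law, each gate and each vote occurs independently with probability $1/2$. Each group is open with probability $1/m$ and has a Poisson number of keys with mean $1$. With probability at least $e^{-2}$, exactly one group is open and it has exactly one key.

Let $\mathcal E$ be the event that there is exactly one live address $a$ and that $X_a=k/2$. Given the gates and keys, $X_a$ is binomial with parameters $k$ and $1/2$. Therefore

$$\frac c{\sqrt p}\le\tilde{\mathbb P}(\mathcal E)\le\frac C{\sqrt p},$$

and by symmetry $a$ is uniform on $[n]^k$ given $\mathcal E$.

The vote $(j,b)$ has importance $1$ exactly when $\mathcal E$ holds, $b=a_j$, and this vote is absent. On $\mathcal E$ there are $k/2$ such votes, so

$$N\,\mathbb E_z\tilde\iota\ge\tilde{\mathbb P}(\mathcal E)\,\frac k2\log2\ge c\sqrt p.$$

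Lemma 3 applies with $L=\lceil8\log N\rceil$ and gives

$$N\bar\iota\ge c\sqrt p.\tag{16}$$

In particular, $NB_0/(\gamma\bar\iota)\le N^8$, so this $L$ satisfies (3).

**Importance captured by a score.** It suffices to prove upper bounds under the Poisson law. Indeed, let $r\ge N/2$ be the intensity of the blank. Under $\mathbb P$, the non-blank samples have density $\pi_r(N-\nu)/\pi_N(N)$ relative to their Poisson law, where $\nu$ is their number. Since $\max_j\pi_r(j)\le(2\pi\lfloor r\rfloor)^{-1/2}$, this density is at most $2$.

*1) Gates and keys.* A gate has positive importance only if the other $w-1$ gates of its group occur. A key has positive importance only if its group is open. Both therefore have $\tilde\iota\le2/m$, and their total intensity is at most $2mw$. Their contribution to $N\,\tilde{\mathbb E}\,\mathbb E_z[hI]$ is at most $4w$, even if $h$ depends on the sample. For a fixed score with selection rate at most $\kappa$, it is at most

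$$\frac2m\min\{\kappa N,2mw\}\le32w\min\Big\{1,\frac{\kappa N}p\Big\}.\tag{17}$$

*2) Votes.* Their contribution to $N\,\mathbb E_z[h(z)I(z,\eta)]$ is at most $\mathbf 1_{\mathcal E}Y_h$, where $Y_h=\sum_jh(j,a_j)$. Given $\mathcal E$, this is a sum of independent variables in $[0,1]$ with mean

$$\frac1n\sum_{j,b}h(j,b)\le\frac{\kappa N}{n\log2}\le12\kappa k.$$

Since $e^v\le1+(e-1)v$ on $[0,1]$, we get $\tilde{\mathbb E}[e^{Y_h}\mid\mathcal E]\le e^{21\kappa k}$. Jensen's inequality then gives

$$\tilde{\mathbb E}\Big[\mathbf 1_{\mathcal E}\max_{h\in\Lambda}Y_h\Big]\le\tilde{\mathbb P}(\mathcal E)\,(q\log2+21\kappa k)\le C\Big(\frac q{\sqrt p}+\kappa\sqrt p\Big).\tag{18}$$

Adding (17) to (18) with $q=0$ and dividing by (16) proves (7). Using $4w$ in place of (17) proves (8). ∎

## B Example Details

### B.1 Proof of Proposition 1

Let $\theta=(t,x)\in[-1,1]^2$, $R=1+t$, $\mathcal Z=\{1,2,3\}$ and $\alpha=N^{-2}$. Define

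$$\ell(\theta,1)=\alpha x-t,\qquad\ell(\theta,2)=-x-t,\qquad\ell(\theta,3)=-x-\tfrac12,$$

with probabilities $D_1=(1-1/N)/(1+\alpha)$, $D_2=\alpha D_1$ and $D_3=1/N$. The assumptions hold with $B_0=B=2$, $\bar\theta=(1,0)$ and $s=1/2$.

The first two constraints imply $t\ge0$, so the interior point $(0,0)$ solves (P). By linear programming duality, the optimal multipliers are characterized by complementary slackness, $\lambda(3)=0$, and stationarity,

$$\lambda(1)D_1+\lambda(2)D_2=1,\qquad\alpha\lambda(1)D_1=\lambda(2)D_2.$$

The unique solution has $\lambda^\star(1)=\lambda^\star(2)=N/(N-1)$.

With probability $D_1^N\ge(1-2/N)^N\ge1/16$, all samples in $S$ have type 1. In that case $P(S)=1-\alpha$ and $P(S+3)=1-\alpha/2$. Hence $D_3\,\iota(3)\ge N^{-3}/32$, which also gives $L=O(\log N)$.

Whenever $S$ contains type 1, we have $I(1,S)=0$ and $I(2,S)\le\alpha$. Therefore

$$D_1\,\iota(1)+D_2\,\iota(2)\le\alpha^2+2(2/N)^N\le CN^{-4}.$$

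Types 1 and 2 thus carry a share at most $C/N$. ∎

### B.2 Proof of Proposition 2

Rotation invariance makes $\iota$ constant, so it remains to bound $\bar\iota$ from below. If the largest angular gap $\Delta$ between samples is at most $\pi/2$, the feasible polygon lies inside the disc and

$$P(S)=1-\frac1{4\cos^2(\Delta/2)}.$$

We have $\mathbb P(\Delta>\pi/2)\le N(3/4)^{N-1}$. Given the sum $r$ of two specified gaps, their difference is uniform on $[-r,r]$, and $\mathbb E[1/r]\le N$. A union bound over pairs shows that, with probability $1-O(1/N)$, we have $\Delta\le\pi/2$ and $\Delta$ exceeds every other gap by at least $N^{-4}$.

Since $\Delta\ge2\pi/N$, a new sample lands in the middle half of the largest gap with probability at least $1/(2N)$. On the event above, it then reduces the largest gap by at least $N^{-4}$. The derivative of $1/(4\cos^2(\Delta/2))$ is at least $c\Delta$, so $P$ increases by at least $cN^{-5}$. Hence $\bar\iota\ge cN^{-6}$. ∎
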